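# The Approximability of Delivery Time Slot Pricing under Logit Demand and Separable Convex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the dynamic program for delivery time slot pricing can be approximated in polynomial time. Customers follow a time-invariant multinomial logit model, slots may be closed, and the delivery cost is separable and convex. We first show that the problem is strongly NP-hard, and so has no fully polynomial approximation scheme unless P = NP. This holds at every fixed arrival rate, with one price interval shared by all slots. We then show that the expected profit can be approximated to any relative accuracy $\epsilon$ by a dynamic program whose number of states depends on $\epsilon$ alone. This gives an efficient polynomial-time approximation scheme, for both the value and the policy, when each slot has its own price interval or finite price list. For price intervals and costs with a fixed number of linear pieces, the dependence on $\epsilon$ is $2^{\mathrm{poly}(1/\epsilon)}$. Under the exponential time hypothesis, a dependence of this form is unavoidable.

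*Keywords:* Dynamic programming, Revenue management, Computational complexity

## 1. Introduction

An online grocer can steer customers towards particular delivery time slots by changing the delivery charges as bookings come in. The standard model of this decision is a dynamic program (DP) with multinomial logit demand, whose state records the number of orders in each slot (Asdemir et al., 2009; Yang et al., 2016; Yang and Strauss, 2017). The same DP describes the pricing of substitutable perishable products (Dong et al., 2009; Akçay et al., 2010). Its state space is exponential in the number of slots.

Lebedev et al. (2019) studied the fixed point and the concavity of this DP in order to find accurate approximations that scale. They later built a cutting-plane method on these properties (Lebedev et al., 2020). We ask how far any such programme can go. Which accuracy is attainable in polynomial time?

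Existing guarantees leave this open. Fluid-based policies are asymptotically optimal (Gallego and van Ryzin, 1997). Re-solving gives logarithmic or constant regret, with constants that depend on the demand model (Jasin, 2014; Wang and Wang, 2022; Li et al., 2026). For arbitrary capacities there are constant-factor guarantees, such as the factor $1-1/e$ of Ma et al. (2021) for stationary demand. Su et al. (2026) review recent work and propose learned policies. On the negative side, Kunnumkal and Talluri (2019) prove hardness of an affine relaxation on networks, rather than of the DP itself. The hardness result of Papadimitriou et al. (2021) for online matching relies on preferences that change over time.

We give two matching answers for separable convex costs, assuming that slots may be closed. First, there is no fully polynomial approximation scheme unless P = NP. This is so although there is only one customer class and one price interval, and no capacity is shared between slots. Second, there is an efficient polynomial-time approximation scheme, that is, one whose polynomial degree does not depend on the accuracy. It needs no assumption on capacities, profit margins or purchase probabilities. To our knowledge, both results are new. Neither uses concavity of the value function.

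The scheme builds on two known ideas. Treating a few important components exactly and the rest by concentration is common in approximation schemes for stochastic problems (Fu et al., 2018; Anari et al., 2019; Segev and Singla, 2021). Aouad and Segev (2023) give a scheme for stocking decisions under logit substitution. Letting one population copy the controls of another comes from mean-field control (Gast et al., 2012). The step that makes these ideas applicable here is Lemma 6, which shows that a near-optimal policy never needs to sell quickly.

Section 2 defines the problem and Section 3 states the two theorems. Section 4 derives them from a sequence of lemmas, which are proved in the Appendix. Section 5 illustrates the mechanism behind the hardness result, and Section 6 concludes.

*Notation:* We write $1_s$ for the $s$-th unit vector, $z^+:=\max\{z,0\}$, and $|u|$ for the sum of the entries of a non-negative vector $u$. Distances between sets are Hausdorff distances in the maximum norm. Auxiliary symbols are local to the proof of each theorem.

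## 2. Revenue Management Problem Formulation

### 2.1 Problem Statement

There are slots $s\in\{1,\dots,\bar s\}$ and periods $t\in\{1,\dots,\bar t\}$. In period $t$ one customer arrives with probability $\lambda_t$, independently of the past.

The charge $d_s$ for slot $s$ lies in $D_s\cup\{\infty\}$, where $D_s$ is a compact interval or a finite set. The value $\infty$ closes the slot. As in Lebedev et al. (2020), any slot may be closed in any period, and both our results use this convention.

We choose the unit of money so that the price sensitivity is $-1$. Slot $s$ has *attraction* $a_s(d_s):=\exp(\beta_s-d_s)$, and an arriving customer books it with probability

$$
\Pi_s(d):=\frac{a_s(d_s)}{1+\sum_k a_k(d_k)} .
$$

An order pays $r+d_s$. Slot $s$ can hold $\bar x_s$ orders, where $1\le \bar x_s\le\bar t$, and must be closed when full. Delivering the final order vector $x$ costs $C(x)$.

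**Assumption 1.** We have $C(x)=\sum_sC_s(x_s)$ with $C_s(0)=0$, and the marginal costs $c_{s,k}:=C_s(k)-C_s(k-1)$ are non-decreasing in $k$.

Apart from a fixed cost, which does not affect decisions, this includes the affine costs of Yang and Strauss (2017). We interpolate $C_s$ linearly and set it to $\infty$ beyond $\bar x_s$. The *margin* of an order is its payment minus its marginal cost when placed, so that profit is the sum of all margins.

### 2.2 Dynamic Programming Formulation

The value function satisfies $V_{\bar t+1}=-C$ and

$$
V_t(x)=V_{t+1}(x)+\lambda_t\max_d\sum_s\Pi_s(d)\big[r+d_s+V_{t+1}(x+1_s)-V_{t+1}(x)\big]. \tag{1}
$$

Let $\mathrm{OPT}:=V_1(0)$. Clearing the denominator of $\Pi_s$ shows that the maximum in (1) is the unique root $\vartheta$ of

$$
\vartheta=\sum_{s:\,x_s<\bar x_s}\ \max_{d_s\in D_s}a_s(d_s)\big[r+d_s+V_{t+1}(x+1_s)-V_{t+1}(x)-\vartheta\big]^+ . \tag{2}
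$$

The *size* of an instance is $\bar s+\bar t$ plus the number of listed charges. Our algorithm is measured in arithmetic operations, counting $\exp$, $\ln$ and the Lambert $W$ function as one operation each. Hardness refers to the usual bit model.

## 3. Hardness and Approximation Results

### 3.1 Hardness Result

**Theorem 1.** *Fix a rational $\lambda\in(0,1]$. Consider instances satisfying Assumption 1 in which:*

- *$\lambda_t=\lambda$ for all $t$, and all slots share one price interval;*
- *one slot has linear cost and capacity $\bar t$, and every other slot has capacity at most two;*
- *all data are rationals with polynomially bounded numerators and denominators.*

*For some constant $c>0$, approximating $\mathrm{OPT}$ to relative error $(\bar s+\bar t)^{-c}$ is NP-hard under Turing reductions. Consequently, on these instances:*

*(i) $\mathrm{OPT}$ has no fully polynomial approximation scheme unless $\mathrm P=\mathrm{NP}$;*

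*(ii) no randomised policy running in time polynomial in the size and $1/\epsilon$ always earns $(1-\epsilon)\mathrm{OPT}$ in expectation, unless $\mathrm{NP}\subseteq\mathrm{BPP}$;*

*(iii) for some $c'>0$, no approximation scheme for $\mathrm{OPT}$ runs in time $2^{\epsilon^{-c'}}\mathrm{poly}(\text{size})$, unless the exponential time hypothesis (Impagliazzo and Paturi, 2001) fails.*

### 3.2 Approximation Result

**Theorem 2.** *Under Assumption 1, for every $\epsilon\in(0,1)$ one can deterministically compute*

- *a number within a factor $1\pm\epsilon$ of $\mathrm{OPT}$, and*
- *a randomised policy with expected profit at least $(1-\epsilon)\mathrm{OPT}$.*

*The computation and the execution of the policy take $f(\epsilon)\,\mathrm{poly}(\text{size})$ operations, where $f(\epsilon)=2^{2^{\mathrm{poly}(1/\epsilon)}}$.*

*If every $D_s$ is an interval and every $C_s$ has at most a fixed number of linear pieces, then $f(\epsilon)=2^{\mathrm{poly}(1/\epsilon)}$.*

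The last case contains the instances of Theorem 1, so the two bounds on the dependence on $\epsilon$ have the same form. Since every state of the DP defines a new instance, Theorem 2 also approximates the profit-to-go $V_t(x)+C(x)$ at any given $(t,x)$.

Supermodularity of $C$ cannot replace separability. Give each set of a maximum coverage instance a slot with unit capacity, $D_s=\{0\}$ and a very large attraction. Let $\lambda_t=1$, and let $C(x)$ be $r|x|$ minus the number of elements covered. Then $C$ is supermodular, and $\mathrm{OPT}$ is arbitrarily close to the best coverage by $\bar t$ sets. That value is NP-hard to approximate within any constant factor above $1-1/e$ (Feige, 1998).

## 4. Proofs of Main Results

### 4.1 Proof of Hardness Theorem

We build an instance in which the seller must choose a set of slots to fill before a random scenario is revealed. The scenario determines which slots are then priced strictly inside the price interval. These slots form a window of fixed length in the order of marginal costs, which suggests the following problem.

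**Window Sums.** We are given positive integers $\sigma_1,\dots,\sigma_n$, a length $N\le n$, a set $\mathcal K\subseteq\{1-N,\dots,n-1\}$ and integers $b_k$ for $k\in\mathcal K$, all in unary. Put

$$
E_k(y):=\sum_{p=k+1}^{k+N}\sigma_py_p,
$$

omitting terms with $p\notin\{1,\dots,n\}$. Is there $y\in\{0,1\}^n$ with $E_k(y)=b_k$ for all $k\in\mathcal K$?

**Lemma 3.** *Window Sums is NP-hard.*

The proof is in Appendix A. Fix an instance of Window Sums and set

$$
\Delta:=\frac1{2n},\qquad L:=N\Delta\le\frac12,\qquad c_p:=1+p\Delta,\qquad \alpha_p:=\sigma_pe^{c_p+1}.
$$

The common price interval will be $[0,L]$. Up to a shift and a factor, each term of (2) is then given by

$$
\psi(z):=\max_{0\le v\le L}e^{v}(-z-v)^+=
\begin{cases}
0,&z\ge0,\\
-z,&-1\le z\le0,\\
e^{-z-1},&-1-L\le z\le-1,\\
e^L(-z-L),&z\le-1-L.
\end{cases}
$$

This function is convex. On $(-\infty,0)$ its derivative is Lipschitz and at most $-1$. For a small $\eta>0$ and small numbers $w_p$, define

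$$
\Phi^w_y(z):=\sum_p\alpha_p\big[(1-y_p)\psi(z-w_p)+y_p\psi(z+c_p)\big],\qquad G_y:=\psi+\eta\Phi^w_y .
$$

Write $\Phi_y$ for $\Phi_y^w$ with $w=0$. The function $G_y$ is strictly decreasing where it is positive, so $G_y^{-1}$ is defined on $(0,\infty)$.

In this proof, $O(\cdot)$ hides factors that are polynomial in the length of the Window Sums instance and independent of $\eta$. We take $1/\eta$ to be a sufficiently large polynomial in that length.

**Lemma 4.** *There are computable coefficients $\gamma_*$ and $\gamma_k$, $k\in\mathcal K$, lying between a positive constant times $n^{-5}$ and $1$, with the following property. Let $g=O(1)$ and $J:=\lceil\eta^{-3}\rceil$. In polynomial time one can compute numbers $w_p=O(\eta)$, a number $f_0$, and points $z_1,\dots,z_J\in[-4,0)$ satisfying $\psi(z_j)\ge1/J$ and $\zeta:=-\frac1J\sum_jz_j\ge1$, such that*

$$
f(y):=\sum_pw_py_p+\frac{\lambda^2}{2J}\sum_jG_y^{-1}(\psi(z_j))=f_0-\eta^2Q_g(y)+O(\eta^3)
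$$

*for all $y\in\{0,1\}^n$, where*

$$
Q_g(y):=\gamma_*\big(\Phi_y(-4)-g\big)^2+\sum_{k\in\mathcal K}\gamma_k\big(E_k(y)-b_k\big)^2 .
$$

The proof is in Appendix B. We now embed the maximisation of $f$ in the DP. For a large number $A$, put

$$
\bar t:=\lceil\eta^{-1/2}\rceil,\qquad \rho:=\frac{4\lambda\zeta}{2-\lambda},\qquad P:=A\sum_j\psi(z_j)-\rho ,
$$

and use the following slots.

| Slot | Capacity | Reference charge | Attraction at that charge | Margins at that charge |
|---|---|---|---|---|
| base, $p=0$ | $\bar t$ | $L$ | $A$ | $P$ for every order |
| item, $p=1,\dots,n$ | $2$ | $L$ | $A\eta\alpha_p$ | $P+w_p$, then $P-c_p$ |
| trigger, $j=1,\dots,J$ | $1$ | $0$ | $1/J$ | $P+AJ\psi(z_j)$ |

Taking $r$ to be the largest listed margin determines non-negative marginal costs that satisfy Assumption 1.

**Lemma 5.** *If $A$ is a sufficiently large polynomial in $1/\eta$, then*

$$
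\mathrm{OPT}=\bar t\lambda P+\tfrac12\lambda\rho+\lambda^2\zeta+\max_{y\in\{0,1\}^n}f(y)+O(\eta^3).
$$

The proof is in Appendix C. To finish, let $\gamma:=\min_k\gamma_k$. Build one pricing instance for every multiple $g$ of $\sqrt\gamma$ in $[0,\Phi_0(-4)+1]$. There are polynomially many, and $0\le\Phi_y(-4)\le\Phi_0(-4)$ for all $y$.

If Window Sums has a solution, then $\min_yQ_g(y)\le\gamma/4$ for some $g$. Otherwise $Q_g(y)\ge\gamma$ for all $g$ and $y$, because the sums $E_k(y)$ are integers. By Lemmas 4 and 5, knowing each $\mathrm{OPT}$ to within $\eta^2\gamma/8$ distinguishes the two cases.

All profits are polynomially bounded. Changing $r$, the costs and the $\beta_s$ by at most $\delta$ changes each transition law by at most a constant times $\delta$ in total variation. It therefore changes the profit of any policy by at most a polynomial times $\delta$. We may thus round the data as required, and an inverse-polynomial relative error suffices.

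This proves the main assertion and (i). Part (ii) follows by simulating the policy to estimate its profit. For (iii), compose the reduction with one from 3-SAT. The required $1/\epsilon$ is polynomial in the number of variables, so a small enough $c'$ would give a subexponential algorithm for 3-SAT. ∎

### 4.2 Proof of Approximation Theorem

Here $O(\cdot)$ hides absolute constants only. It suffices to obtain relative error $O(\epsilon)$, with $1/\epsilon\ge10$ an integer. Let $\mu:=\sum_t\lambda_t$.

Suppose first that $\mu<\epsilon$. Let $v$ be the optimal profit from a single customer, which (2) gives in closed form after sorting its breakpoints. Then $\mathrm{OPT}\le\mu v$, and posting the corresponding charges until the first order earns at least $(1-\mu)\mu v$. From now on we assume $\mu\ge\epsilon$.

**Odds and vetoes.** We use sales variables, in the spirit of Dong et al. (2009) and Gallego et al. (2015). Let $\bar a_s$ be the largest attraction of slot $s$. Let $R_s$ be the upper concave envelope on $[0,\bar a_s]$ of the origin and the points $(a_s(d),a_s(d)(r+d))$, $d\in D_s$. The function $m_s(u):=R_s(u)/u$ is non-increasing.

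The pricing problem is equivalent to choosing *odds* $u_s\in[0,\bar a_s]$, where slot $s$ is ordered with probability

$$
p_s=\frac{\lambda_tu_s}{1+|u|}
$$

and the order pays $m_s(u_s)$. The odds problem is clearly a relaxation. Conversely, take independent two-point random charges with $\mathbb E\,a_s(d_s)=u_s$ and $\mathbb E\,a_s(d_s)(r+d_s)=R_s(u_s)$. Reweight their joint law by $(1+\sum_sa_s(d_s))/(1+|u|)$. This gives the required order probabilities and mean payments. The new law is a mixture of $\bar s+1$ product laws, so it is easy to sample.

We often let a real *follower* imitate a simulated *leader*. The follower can *veto* any of the leader's possible orders in advance. Indeed, smaller order probabilities correspond to smaller odds and hence to payments that are no smaller. When no real order occurs, the leader's outcome is sampled from its conditional law.

By Assumption 1, any subset of the leader's orders earns at least the sum of the margins that those orders had for the leader. In particular, we may either assume that all margins are non-negative, or count negative margins as zero, including those beyond capacity.

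**Capping the odds.** Put $\tau:=\epsilon^4\mu$ and $B:=\epsilon^{-10}\mu$, and solve

$$
F:=\max\Big\{\sum_s\big[\tau R_s(\ell_s/\tau)-C_s(\ell_s)\big]\ :\ |\ell|\le B,\ 0\le\ell_s\le\min\{\bar x_s,\tau\bar a_s\}\Big\}. \tag{3}
$$

As a function of the multiplier of $|\ell|\le B$, each optimal $\ell_s$ is piecewise constant or exponential, with explicit breakpoints. Hence (3) can be solved by sorting. If $F=0$, no order has a positive margin and $\mathrm{OPT}=0$, so assume $F>0$.

Let $\ell$ be the solution, let $F_s$ be the $s$-th term of its objective, and put $\bar u_s:=\ell_s/\tau$. The optimality conditions give $\theta\ge0$ and numbers $\kappa_s$ such that

$$
\begin{aligned}
&\bar u_s\text{ maximises }R_s(u)-(\theta+\kappa_s)u,\\
&\ell_s\text{ maximises }g_s(y):=\kappa_sy-C_s(y),\\
&\theta=0\ \text{ or }\ |\ell|=B.
\end{aligned}\tag{4}
$$

It follows that

$$
m_s(u)\ge\theta+\kappa_s\ \ (0<u\le\bar u_s),\qquad c_{s,k}\le\kappa_s\ \ (k\le\lceil\ell_s\rceil),\qquad c_{s,k}\ge\kappa_s\ \ (k>\ell_s). \tag{5}
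$$

Moreover, $F_s$ is the sum of the non-negative terms $\tau(R_s(\bar u_s)-\kappa_s\bar u_s)$ and $g_s(\ell_s)$. Therefore

$$
g_s\le F_s,\qquad 0\le\mu\,u\,(m_s(u)-\kappa_s)\le\epsilon^{-4}F_s\quad(0<u\le\bar u_s). \tag{6}
$$

The *capped problem* restricts the odds to $u\le\bar u$.

**Lemma 6.** *We have $F\le8\epsilon^{-10}\mathrm{OPT}$, and the capped problem has value at least $(1-O(\epsilon))\mathrm{OPT}$.*

The proof is in Appendix D. We now delete all slots with $\ell_s=0$.

**Batching.** Put $M:=\epsilon^{-41}$ and $b_s:=\max\{1,\ell_s/M\}$. The *batched problem* is the capped problem with one change: slot $s$ receives $b_s$ orders at once with probability $p_s/b_s$. There is still at most one event per period, and $b_s$ need not be an integer.

**Lemma 7.** *A policy with profit $v$ for either the capped or the batched problem can be simulated in the other with profit at least $(1-\epsilon)v-O(\epsilon^{11}F)$.*

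The proof is in Appendix E.

**Merging slots.** Put $\Lambda:=2\epsilon^{-45}$, $K:=\Lambda^3$ and $\delta:=\Lambda^{-6}$.

**Definition 1.** An *ensemble* consists of agents $i$ with positive weights $\omega_i$ of sum at most $2$. Each agent has a state $k\in\{0,\dots,K\}$, initially $0$, and compact action sets $\mathcal A_i(k)\subseteq[0,\Lambda]^3$. These sets contain $0$, we have $\mathcal A_i(K)=\{0\}$, and every action $(o,q,\rho)$ satisfies $q\le\mu\omega_io$. In period $t$ the controller chooses one action per agent. With

$$
\Omega:=\sum_i\omega_io_i,\qquad h:=\frac{\lambda_t}{\mu(1+\Omega)},
$$

it earns $h\sum_i\omega_i\rho_i$. With probability $hq_i$, agent $i$ alone moves up one state.

To write the batched problem in this form, let $k$ count batches and let $\hat c_{s,k}$ be the cost per order of batch $k+1$. For $0\le u\le\bar u_s$, set

$$
\omega_s:=\frac{F_s}F+\frac{\ell_s}B,\qquad (o,q,\rho):=\Big(\frac u{\omega_s},\ \frac{\mu u}{b_s},\ \frac{\mu u\,(m_s(u)-\hat c_{s,k})^+}{\omega_sF}\Big). \tag{7}
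$$

The reward is then the expected profit divided by $F$. We have $o\le\epsilon^{-14}$ and $q\le\epsilon^{-4}M$. Since $\kappa_s-\hat c_{s,k}\le g_s(b_s)/b_s$, (6) gives $\rho\le\epsilon^{-4}+q\le\Lambda$.

An agent reaches state $K$ with probability at most $\Lambda/K$, and earns at most $\omega_s\Lambda$ afterwards. Vetoing its later batches therefore costs at most $2/\Lambda$ over all agents. Call the resulting ensemble $\mathcal E$.

**Definition 2.** Two ensembles are *similar* if, for some $\Gamma\ge1$, their agents can be divided into common classes such that:

- (a) each class has the same total weight in both ensembles;
- (b) in every state, any two agents of a class have action sets within distance $\delta$;
- (c) each class is either a *single*, with one agent in each ensemble, or one of at most $\Gamma$ *pools*, in which every weight is at most $\delta':=\delta^2/(\Gamma(K+1))$.

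**Lemma 8.** *The values of similar ensembles differ by $O(\Lambda^5\delta)$. An optimal Markov policy for one can be simulated in the other with this loss.*

**Lemma 9.** *In polynomial time in the size and $1/\epsilon$, one can find a $\delta/4$-net of cardinality $\mathrm{poly}(1/\epsilon)$, containing $0$, inside every action set of $\mathcal E$. One can also divide the slots into $\Gamma\le2^{\mathrm{poly}(1/\epsilon)}$ types, such that slots of one type have action sets within distance $\delta/2$ in every state. In the last case of Theorem 2, $\Gamma\le\mathrm{poly}(1/\epsilon)$.*

These lemmas are proved in Appendices F and G.

We now construct a small ensemble $\mathcal E'$. Keep every slot of weight above $\delta'/2$ as a single. Pack the other slots of each type into groups of weight at most $\delta'$, so that all but one group per type weigh more than $\delta'/2$. Replace each group by one agent that has the weight of the group and the action sets of one member. The condition $q\le\mu\omega o$ survives, because the weight has not decreased. Finally, replace all action sets by their nets.

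The ensemble $\mathcal E'$ is similar to $\mathcal E$ and has at most $4/\delta'+\Gamma=\Gamma\,\mathrm{poly}(1/\epsilon)$ agents. Its DP can therefore be solved exactly in $\bar t\,2^{\Gamma\,\mathrm{poly}(1/\epsilon)}$ operations.

By Lemmas 6–8, $F$ times its value differs from $\mathrm{OPT}$ by

$$
O\big(\epsilon\,\mathrm{OPT}+\epsilon^{11}F+F/\Lambda\big)=O(\epsilon\,\mathrm{OPT}).
$$

The simulations of Lemmas 8 and 7, followed by vetoes and the conversion of odds into charges, give a policy with the same error. ∎

## 5. Illustrative Example

The reduction needs a time-invariant model in which the seller commits before learning the scenario. Two slots show how this happens.

Let $\lambda=1$, $r=194$ and $D_1=D_2=[0,\tfrac12]$. Slot 1 is a base slot with ample capacity, marginal cost $99.5$ and $\beta_1=\ln99+\tfrac12$. Slot 2 is a trigger with unit capacity, zero cost and $\beta_2=0$. Equation (2) gives the following profits-to-go.

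| Customers left | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Trigger sold | 94.05 | 188.10 | 282.15 | 376.20 |
| Trigger unsold | 97.000 | 192.525 | 287.521 | 382.507 |
| Base slot while the trigger is unsold | closed | closed | open | open |

Until the last two periods, the base slot stays open and takes almost all orders. The seller then closes it and tries to sell the trigger.

In the reduction, the early periods let the seller fill any chosen set of item slots. The second-last customer may then book a random trigger, and its identity determines the pricing problem for the last customer.

## 6. Conclusions and Future Work

With logit demand, closable slots and separable convex costs, delivery slot pricing has an efficient polynomial-time approximation scheme. It has no fully polynomial one unless P = NP. For a fixed relative accuracy, the number of states needed does not grow with the number of slots, the capacities or the horizon.

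The exponents in our scheme are far too large for direct use, and reducing them is a natural next step. We also leave open whether Theorem 1 holds for affine costs, and whether the two theorems survive when slots with spare capacity cannot be closed.

## Appendix A. Proof of Lemma 3

Given positive integers $e_1,\dots,e_{3q}$ in unary with sum $qb$, it is NP-hard to decide whether they can be split into $q$ groups of sum $b$ (3-Partition; Garey and Johnson, 1979).

A *row* is an ordering of the $N:=3q^2$ labels $(i,j)$, where $i$ is an item and $j$ a group. Label $(i,j)$ has weight $e_i$. Form at most $N^2$ rows such that the first is sorted by $i$, the last is sorted by $j$, and consecutive rows differ by a swap of two adjacent labels. Concatenate their weights to obtain $\sigma$. We impose three kinds of constraint.

1. Windows overhanging the left end are prefixes of the first row. The prefix belonging to items $1,\dots,i$ must have sum $e_1+\dots+e_i$, for each $i$.
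2. Windows overhanging the right end are suffixes of the last row. The suffix belonging to groups $j,\dots,q$ must have sum $(q-j+1)b$, for each $j$.
3. Suppose two consecutive rows differ in positions $u$ and $u+1$. For each $v\in\{0,\dots,N\}\setminus\{u\}$, the window formed by the last $N-v$ positions of the earlier row and the first $v$ positions of the later row must have sum $qb$.

Given a partition, select $(i,j)$ in every row exactly when item $i$ is in group $j$. All constraints hold.

Conversely, the first constraints select one label per item in the first row. Subtracting successive constraints of the third kind shows that consecutive rows select the same weight at each unswapped position, and the same total weight at the two swapped positions. That total determines the multiset of weights selected there. Hence every row selects the multiset $\{e_1,\dots,e_{3q}\}$. In the last row, the second constraints split it into groups of sum $b$. ∎

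## Appendix B. Proof of Lemma 4

### B.1 Isolating the window sums

For $k\in\mathcal K$, let $I_k$ be the open interval of length $\Delta$ with left end $\xi_k:=-2-L-(k+1)\Delta$. These intervals are disjoint subsets of $[-3,-2]$.

For $z\in I_k$, the point $z+c_p$ lies in the exponential piece of $\psi$ exactly when $k<p\le k+N$. Every other term of $\Phi_y$ is affine on $I_k$. Hence $\Phi_y(z)$ equals $E_k(y)e^{-z}$ plus an affine function there, and

$$
\Phi_y\Phi_y'+E_k(y)^2e^{-2z}\in\operatorname{span}\{1,\ z,\ e^{-z},\ ze^{-z}\}\quad\text{on }I_k .
$$

Put $\nu:=\Delta/5$ and write $(X-1)^2(X-e^{-\nu})^2=\sum_{i=0}^4\pi_iX^i$, so that $|\pi_i|\le6$. The map $H\mapsto\sum_i\pi_iH(\cdot+i\nu)$ annihilates the span above.

Let $\varphi$ equal $\pi_0/12,\dots,\pi_4/12$ on the successive fifths of each $I_k$, and zero elsewhere. Then $|\varphi|\le\frac12$, $\int\varphi=\int z\varphi=0$, and

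$$
\int\varphi\,\Phi_y\Phi_y'=-\sum_k\gamma_k'E_k(y)^2, \tag{8}
$$

where

$$
\gamma'_k:=\frac{(e^{-2\nu}-1)^2(e^{-2\nu}-e^{-\nu})^2}{12}\int_{\xi_k}^{\xi_k+\nu}e^{-2z}\,dz .
$$

Each $\gamma_k'$ lies between two positive constant multiples of $\nu^5$, and is less than $1$.

### B.2 The scenario distribution

Put $\bar\psi:=\psi(-4)\in[4,6]$. Let $Z$ have density $(1+\varphi)|\psi'|/\bar\psi$ on $[-4,0]$. This is a probability density, because $|\psi'|=e^L$ wherever $\varphi\ne0$. Let $z_j$ be its quantile at level $(j-\frac12)/J$.

The density of $\psi(Z)$ is at most $3/8$, so $\psi(z_j)\ge1/J$. Since $|\psi'|$ is non-increasing and $\int z\varphi=0$, we have $\mathbb EZ\le-2$, which gives $\zeta\ge1$.

The function $G_y^{-1}\circ\psi$ is monotone with values in $[-4,1]$. Its average over the $z_j$ is therefore within $5/J$ of

$$
\mathbb E\,G_y^{-1}(\psi(Z))=\frac1{\bar\psi}\Big[\int_0^{\bar\psi}G_y^{-1}(v)\,dv+e^L\int\varphi(z)\,G_y^{-1}(\psi(z))\,dz\Big]. \tag{9}
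$$

### B.3 Expansion in $\eta$

Assume $w=O(\eta)$. Below, "const" denotes terms that do not depend on $y$.

The first integral in (9) equals $\min_z\{\bar\psi z+\int_z^\infty G_y\}$. The minimiser is $-4+O(\eta)$, and $\psi$ has slope $-e^L$ near $-4$. The integral therefore equals

$$
\text{const}+\eta\int_{-4}^\infty\Phi^w_y-\tfrac12\eta^2e^{-L}\Phi_y(-4)^2+O(\eta^3).
$$

For $z\in[-3,-2]$, the point $z':=G_y^{-1}(\psi(z))$ satisfies $z'=z+\eta e^{-L}\Phi_y^w(z')$. The derivative of $\Phi_y^w$ is Lipschitz near this interval, so

$$
z'=z+\eta e^{-L}\Phi^w_y(z)+\eta^2e^{-2L}\Phi_y(z)\Phi_y'(z)+O(\eta^3).
$$

In both formulas we set $w=0$ in the second-order term, at a cost of $O(\eta^3)$. Define

$$
\Psi(c):=\int_{-4}^\infty(1+\varphi(z))\psi(z+c)\,dz,\qquad \gamma_*:=\frac{\lambda^2e^{-L}}{4\bar\psi},\qquad\gamma_k:=2\gamma_*\gamma'_k .
$$

Combining the two expansions with (8) and (9) gives

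$$
\begin{aligned}
f(y)={}&\text{const}+\sum_py_p\Big\{w_p+\frac{\lambda^2\eta\alpha_p}{2\bar\psi}\big[\Psi(c_p)-\Psi(-w_p)\big]\Big\}\\
&-\eta^2\Big[\gamma_*\Phi_y(-4)^2+\sum_k\gamma_kE_k(y)^2\Big]+O(\eta^3).
\end{aligned}
$$

Let $l_p$ be the coefficient of $y_p$ in the affine function $2\gamma_*g\,\Phi_y(-4)+2\sum_k\gamma_kb_kE_k(y)$. We choose $w_p$ so that the expression in braces equals $\eta^2l_p+O(\eta^3)$. As $\Psi$ is Lipschitz near $0$, this is a fixed-point equation for a contraction with constant $O(\eta)$. Two iterations from $0$ reach the required accuracy and give $w_p=O(\eta)$.

Completing the squares proves the lemma, with $f_0:=f(0)+\eta^2Q_g(0)$. ∎

## Appendix C. Proof of Lemma 5

With $m$ periods left, write the profit-to-go as

$$
V_{\bar t+1-m}(x)+C(x)=m\lambda P+U_m(x).
$$

We consider states with $|x|\le\bar t-m$. The base capacity then never binds, so $U_m$ does not depend on $x_0$.

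Fix $m$ and $x$. For a base or item slot $p$ that is not full, let $v_p$ be $U_{m-1}(x+1_p)$ plus the listed margin of its next order, minus $P$. In particular $v_0=U_{m-1}(x)$. Put

$$
H(u):=\psi(u-v_0)+\eta\sum_{p\ge1,\ x_p<2}\alpha_p\psi(u-v_p).
$$

Substitute $\vartheta=P+u-v_0$ in (2), and suppose that unsold triggers are optimally offered at charge $0$. We obtain $U_m(x)=(1-\lambda)v_0+\lambda u$, where $u$ is the unique root of

$$
AH(u)=A\sum_{j\text{ sold}}\psi(z_j)-\rho+u-v_0+\frac1J\sum_{j\text{ unsold}}\big[u-U_{m-1}(x+1_j)\big]. \tag{10}
$$

If $|U_{m-1}|\le\bar U$, comparing the two sides shows that the root lies in $[-\bar U-6J,\ \bar U+16]$. By induction, $u$ and $U_m$ are bounded by $m(6J+16)$, independently of $A$. For large $A$, the bracket of each trigger in (2) therefore exceeds $1$ at charge $0$. That charge is then optimal, which justifies (10).

Write $\approx$ for equality up to $\mathrm{poly}(1/\eta)/A$. We take $A$ so large that these errors sum to at most $\eta^3$ over the horizon. Note that $H$ has slope at most $-\eta$ wherever it is positive.

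*States in which exactly one trigger $j$ is sold.* Dividing (10) by $A$ gives $u\approx H^{-1}(\psi(z_j))$. If the item counts are $y\in\{0,1\}^n$, it follows that

$$
U_1(x)\approx\lambda G_y^{-1}(\psi(z_j)). \tag{11}
$$

In general,

$$
\psi(u-v_0)\le H(u)\le(1+O(\eta))\,\psi\big(u-\max_pv_p\big).
$$

Since $w=O(\eta)$, induction on $m$ gives, for all such states,

$$
U_m(x)=m\lambda z_j+O(m\eta). \tag{12}
$$

*States in which no trigger is sold.* Put

$$
D:=\rho-v_0+\frac1J\sum_jU_{m-1}(x+1_j).
$$

Equation (10) reads $AH(u)=2(u-v_0)-D$. Since $H$ vanishes exactly for $u\ge\max_pv_p$,

$$
u\approx\max\big\{v_0+D/2,\ \max_pv_p\big\}.
$$

For $m=1$ we have $D=\rho$. The first term is the larger, so $U_1=\lambda\rho/2$.

For $m=2$, the identity $\rho-\lambda\rho/2=2\lambda\zeta$ and (12) give $D=\lambda\zeta+O(\eta)$. The first term is again the larger. Hence $U_2=U^\circ+O(\eta)$, where $U^\circ:=(\lambda\rho+\lambda^2\zeta)/2$. For item counts $y\in\{0,1\}^n$, (11) gives more precisely

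$$
U_2(x)\approx\tfrac12\lambda\rho+\lambda^2\zeta+\frac{\lambda^2}{2J}\sum_jG_y^{-1}(\psi(z_j)). \tag{13}
$$

For $m\ge3$, assume inductively that $U_{m-1}=U^\circ+O(m\eta)$. By (12),

$$
D=(3-m)\lambda\zeta-\tfrac12\lambda^2\zeta+O(m\eta)<0,
$$

because $m\eta=O(\sqrt\eta)$. A second order in an item slot has $v_p<v_0$, since $c_p>1$. Therefore

$$
U_m(x)\approx(1-\lambda)U_{m-1}(x)+\lambda\max\Big\{U_{m-1}(x),\ \max_{p\ge1:\,x_p=0}\big[w_p+U_{m-1}(x+1_p)\big]\Big\}.
$$

This adds $O(\eta)$ to the error and so continues the induction.

The last recursion describes a problem in which every arrival lets the seller switch one $y_p$ from $0$ to $1$ for reward $w_p$, with terminal reward (13). Any $y$ can be reached if at least $n$ customers arrive in the first $\bar t-2$ periods. By the Chernoff bound, this fails with probability $O(\eta^3)$. The formula for $\mathrm{OPT}$ follows. ∎

## Appendix D. Proof of Lemma 6

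### D.1 The bound on $F$

Use the order probabilities

$$
p^0_{s,t}:=\frac{\lambda_t\ell_s}{2B}. \tag{14}
$$

The corresponding odds are at most $\ell_s/B\le\bar u_s$. The number $X$ of orders for slot $s$ has mean $\chi\ell_s$, where $\chi:=\epsilon^{10}/2$.

For $\ell_s>0$, keep the first $k:=\lceil\ell_s\rceil$ orders. The integer inequality $\min\{X,k\}\ge X-X(X-1)/(2k)$ gives $\mathbb E\min\{X,k\}\ge\chi\ell_s/2$.

By (5), the function $\phi(y):=ym_s(\bar u_s)-C_s(y)$ is concave and non-decreasing on $[0,k]$, with $\phi(\ell_s)=F_s$. The slot therefore earns at least $\chi\ell_s\phi(k)/(2k)$. This is at least $\chi F_s/4$: use linearity of $\phi$ if $k=1$, and $\ell_s\ge k/2$ otherwise. Summing over $s$ gives the bound.

### D.2 Classifying orders

Let a leader use odds $u$. Mark an order in slot $s$ as *regular* with probability $\min\{u_s,\bar u_s\}/u_s$, and as *excess* otherwise. Credit a regular order with the payment $m_s(\min\{u_s,\bar u_s\})$ and an excess order with $\theta+\kappa_s$. By (4), this does not reduce the expected revenue. From now on, margins refer to these payments, and orders with negative margins are vetoed.

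An excess order is *early* if it is the $k$-th order of its slot with $k\le\ell_s$, and *late* otherwise. We use three facts.

- Given that a customer's outcome is not an excess order, it has the law generated by the odds $\min\{u,\bar u\}$.
- An early order has non-negative margin, and its slot has $\bar u_s\ge1/\tau$.
- A late order has margin at most $\theta$. We ignore late orders if $\theta=0$. Otherwise $|\ell|=B$.

The followers below observe arrivals and remember the past. This is legitimate, since neither can raise the value of the capped DP.

### D.3 The case $\mu\ge\epsilon^{-3}$

Let $\mathrm{OPT}_N$ be the value with exactly $N$ customers. It is non-decreasing in $N$. The ratio $\mathrm{OPT}_N/N$ is non-increasing, as one sees by simulating one uniformly chosen customer of a policy for $N+1$ customers.

Put $N:=\lfloor(1-3\epsilon)\mu\rfloor$. Revealing the number $N^*$ of arrivals in advance gives

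$$
\mathrm{OPT}\le\mathrm{OPT}_N\,\mathbb E\max\{1,N^*/N\}\le\mathrm{OPT}_N\frac{\mu+\sqrt\mu}N=(1+O(\epsilon))\mathrm{OPT}_N .
$$

Let the leader be optimal for $N$ customers, and put $J:=\lceil\epsilon\mu\rceil$. The follower works in three phases.

1. For each customer of the leader, first decide at random whether the outcome is an excess order. If it is, simulate it without using a real customer. If not, serve a real customer with odds $\min\{u,\bar u\}$.
2. Offer each slot at odds $\bar u_s$ until its early orders have been made up. End this phase once $J$ customers have declined to order, or when no orders are missing.
3. For each late order, serve one customer. Offer at odds $\bar u_s$ all slots with fewer than $\ell_s$ real orders.

Phase 2 can be generated from independent choices with odds $\bar u$, discarding the choices of closed slots. The number of choices of $s$ before the $J$-th refusal has mean $J\bar u_s\ge2\ell_s$ and variance $J\bar u_s(1+\bar u_s)$. By Chebyshev's inequality, a slot with early orders remains incomplete with probability at most $4(1+\tau)/J=O(\epsilon)$, whatever the leader's path. The real orders of the first two phases correspond to a subset of the leader's orders and pay at least as much.

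In phase 3, the closed slots have total $\ell_s$ at most $N$. The open slots therefore have total odds at least $(B-\mu)/\tau\ge1/\epsilon$. Each customer orders with probability at least $1-\epsilon$, and by (5) the margin is at least $\theta$.

The follower thus earns $(1-O(\epsilon))\mathrm{OPT}_N$ from at most $N+J\le(1-\epsilon)\mu$ customers, and its accumulated profit is never negative. That many customers arrive with probability at least $1-\epsilon$, independently of their choices.

### D.4 The case $\epsilon\le\mu<\epsilon^{-3}$

Put $N:=\epsilon^{-4}$. Then $\tau\le\epsilon$ and $B\ge N^2/\epsilon$. Stop an optimal leader after its $N$-th customer. This happens with probability at most $\epsilon$, and the forgone profit-to-go is at most $\mathrm{OPT}$.

Leader and follower now share the same arrivals. Outcomes other than excess orders are treated as in phase 1. For an early order, the follower offers that slot alone at odds $\bar u_s\ge1/\epsilon$.

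For a late order, the follower offers all slots at odds $\bar u$, and we call the result a *substitute*. Substitutes are independent of one another and of the leader's path. A substitute chooses slot $s$ with probability at most $\ell_s/B$, and chooses no slot with probability at most $\tau/B$.

Call a slot *light* if $\ell_s<N$. Veto a substitute in a light slot if that slot has already appeared as an order of the leader or as a substitute. Veto an order of the leader in a light slot if that slot has already appeared as a substitute. Given the leader's path, each of these vetoes has probability at most $2N\cdot N/B\le2\epsilon$.

A light slot then holds either one substitute or a subset of the leader's orders. Any other slot holds at most $N\le\ell_s$ orders. In both cases (5) shows that each substitute adds at least $\theta$ to the profit of the retained orders. Hence the follower collects a fraction $1-O(\epsilon)$ of each positive margin in expectation. ∎

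## Appendix E. Proof of Lemma 7

We may assume that the leader's margins are non-negative, and we count negative margins of the follower as zero. Call a slot *large* if $b_s>1$.

In each period, with probability $1-\epsilon$, the follower uses the leader's odds. Events in slots that are not large have the same probabilities in both problems and are shared. If no such event occurs, the leader's outcome is sampled from its conditional law.

With probability $\epsilon$, the follower instead uses the probabilities (14) on the large slots and closes the others. The leader's period is then simulated.

From the slots that are not large, the follower earns at least $1-\epsilon$ times the leader's profit. Now fix a large slot and drop its index. Let $X_t$ and $X'_t$ count the orders of leader and follower after period $t$. Then

$$
Z_t:=X'_t-(1-\epsilon)X_t-\epsilon\sum_{i\le t}p^0_i
$$

is a martingale. Its increments are at most $2\ell/M$ in absolute value. Both counts have jumps at most $\ell/M$ and mean at most $\mu\bar u=\epsilon^{-4}\ell$, so $\mathbb EZ_{\bar t}^2\le2\epsilon^{-4}\ell^2/M$.

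Recall that $\sum_tp_t^0=\chi\ell$. Let $\sigma$ be the first time at which $|Z_t|>\epsilon\chi\ell/2$. Kolmogorov's inequality gives $\mathbb P(\sigma\le\bar t)\le32\epsilon^{15}$.

The leader's profit from the slot is

$$
\mathbb E\sum_tp_t\,(m(u_t)-\kappa)+\mathbb E\,g(X_{\bar t}).
$$

Discarding orders after $\sigma':=\min\{\sigma,\bar t\}$, the follower earns at least

$$
(1-\epsilon)\,\mathbb E\sum_{t\le\sigma'}p_t\,(m(u_t)-\kappa)+\mathbb E\,g(X'_{\sigma'}).
$$

By (6), stopping the sum loses at most $\epsilon^{-4}F_s\,\mathbb P(\sigma\le\bar t)=O(\epsilon^{11}F_s)$.

If $\sigma>\bar t$, then $X'_{\bar t}=(1-\epsilon)X_{\bar t}+\epsilon y$ for some $y\in[0,\ell]$. Since $g$ is concave and non-negative on $[0,\ell]$, we get $g(X'_{\bar t})\ge(1-\epsilon)g(X_{\bar t})$.

If $\sigma\le\bar t$, then $0\le X'_\sigma\le(1-\epsilon)X_{\bar t}+\epsilon\ell$. Concavity and (6) give

$$
g(X'_\sigma)\ge\min\{0,(1-\epsilon)g(X_{\bar t})\}\ge(1-\epsilon)g(X_{\bar t})-F_s .
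$$

Taking expectations and summing over the large slots proves the lemma. ∎

## Appendix F. Proof of Lemma 8

Superscripts $A$ and $B$ refer to leader and follower. Put $\nu_t:=\lambda_t/\mu$, so that $\sum_t\nu_t=1$ and $h\le\nu_t$. A controller can replace $h$ by any smaller value, by using the all-zero action with a suitable probability.

Let $U_t$ be the leader's value function, and let $\Delta_iU_t$ be its change when agent $i$ moves up. Then

$$
|\Delta_iU_t|\le\Lambda\omega_i . \tag{15}
$$

Indeed, from either state one can imitate an optimal policy for the other. Give agent $i$ the zero action, simulate its moves, and reduce $h$ accordingly. Only the reward of agent $i$ is lost.

### F.1 The coupling

A *cell* is a pair consisting of a pool and a state. There are at most $D:=\Gamma(K+1)$ cells. Let $y_t^A$ and $y_t^B$ be the row vectors of the total weights in the cells.

In each period the leader chooses optimal actions for its current state. Let $\bar a_c=(\bar o_c,\bar q_c,\bar\rho_c)$ be their weighted mean in cell $c$, or $0$ if the leader's cell is empty.

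Each single of the follower takes an action within $\delta$ of its counterpart's action. Each pool agent independently samples an agent of the leader in the same cell, with probability proportional to weight, and takes an action within $\delta$ of that agent's action. It takes the zero action if there is no such agent. In our application these actions can be found in the nets of Lemma 9.

The follower then uses $h:=\min\{h^A,h^B\}$. A single of the leader moves exactly when its counterpart does. If no single moves, we sample the leader's move so that each of its pool agents moves with overall probability $hq_i^A$. This is possible because

$$
h\Big(\sum_{\text{singles}}q^B_i+\sum_{\text{pools}}q_i^A\Big)\le h\mu(\Omega^A+2\delta)\le1 .
$$

### F.2 The pools stay close

The pool weights satisfy $\sum_i\omega_i^2\le2\delta^2/D$. Independence and the Cauchy–Schwarz inequality give, in each of the three coordinates of the actions,

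$$
\sum_c\mathbb E\Big|\sum_{i\in c}\omega_i(a_i^B-\bar a_c)\Big|\le2\delta+\Lambda\sqrt{D\cdot2\delta^2/D}=O(\Lambda\delta). \tag{16}
$$

Let $Q_t$ be the generator that moves mass from each cell $c$ to the next state at rate $\bar q_c$. The matrix $I+hQ_t$ is stochastic, and

$$
y^A_{t+1}=y^A_t(I+hQ_t)+\xi^A_t,\qquad y^B_{t+1}=y^B_t(I+hQ_t)+e_t+\xi^B_t .
$$

Here $\mathbb E\|e_t\|_1=O(\Lambda\delta\nu_t)$ by (16). The terms $\xi_t^A$ and $\xi^B_t$ are martingale differences, each with $\mathbb E\|\xi_t\|_2^2\le4\Lambda\nu_t\delta^2/D$. Thus $N_t:=\sum_{i<t}(\xi^B_i-\xi_i^A)$ satisfies $\mathbb E\|N_t\|_1=O(\sqrt\Lambda\,\delta)$.

For $Z_t:=y_t^B-y_t^A-N_t$ we have $Z_1=0$ and

$$
Z_{t+1}=Z_t(I+hQ_t)+hN_tQ_t+e_t .
$$

A stochastic matrix does not increase the 1-norm, so

$$
\|Z_{t+1}\|_1\le\|Z_t\|_1+2\Lambda\nu_t\|N_t\|_1+\|e_t\|_1 .
$$

Summing over $t$ gives $\mathbb E\|y^B_t-y_t^A\|_1=O(\Lambda^2\delta)$. Write $Y:=\sum_i\omega_i\rho_i$. Together with (16), this yields in every period

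$$
\mathbb E|\Omega^A-\Omega^B|+\mathbb E|Y^A-Y^B|=O(\Lambda^3\delta). \tag{17}
$$

### F.3 Comparing rewards

Let $k_t$ be the leader's state. Its Bellman equation reads $U_t(k_t)-U_{t+1}(k_t)=h^AH$, where

$$
H:=Y^A+\sum_iq_i^A\Delta_iU_{t+1}=O(\Lambda^2)
$$

by (15). Under the coupling,

$$
\begin{aligned}
&\mathbb E\big[hY^B+U_{t+1}(k_{t+1})-U_t(k_t)\big]\\
&\qquad=\mathbb E\Big[(h-h^A)H+h(Y^B-Y^A)+h\sum_{\text{singles}}(q_i^B-q_i^A)\Delta_iU_{t+1}\Big].
\end{aligned}
$$

Since $|h-h^A|\le\nu_t|\Omega^A-\Omega^B|$, (15) and (17) bound the right-hand side by $O(\Lambda^5\delta\nu_t)$ in absolute value. Summing over $t$ shows that the follower earns at least $U_1(0)-O(\Lambda^5\delta)$. Exchanging the two ensembles gives the other inequality. ∎

## Appendix G. Proof of Lemma 9

If $D_s$ is finite, the curve (7) is piecewise linear with $O(|D_s|)$ pieces. Equally spaced points on each piece form a net.

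Now let $D_s$ be an interval with upper end $\bar d_s$. Put $v:=u/\bar u_s$ and $v_s:=\min\{1,a_s(\bar d_s)/\bar u_s\}$. Then $m_s(u)=m_s(\bar u_s)-\ln\max\{v,v_s\}$, so the curve has the form

$$
v\longmapsto v\,\Big(o_s,\ q_s,\ \big[\alpha_{s,k}-\gamma_s\ln\max\{v,v_s\}\big]^+\Big),\qquad 0\le v\le1, \tag{18}
$$

with $o_s,q_s\in[0,\Lambda]$ and $\alpha_{s,k}\le\Lambda$.

If $v_s=1$, we may take $\gamma_s=0$. Otherwise the left derivative of $R_s$ at $\bar u_s$ is $m_s(\bar u_s)-1$, which is at least $\kappa_s$ by (4). Then $F_s\ge\ell_s$, and $\gamma_s=\mu\bar u_s/(\omega_sF)\le\Lambda$.

The derivative of (18) is thus at most $\Lambda(1+\ln(1/v))$ in absolute value. A uniform grid in $v$ with $\mathrm{poly}(1/\epsilon)$ points therefore gives a net.

In either case, compute a $\delta/8$-net and cut $[0,\Lambda]^3$ into cubes of side $\delta/8$. Keeping $0$ and one net point per occupied cube gives the required $\delta/4$-net. Define the type of a slot by its list of occupied cubes in each state. Slots of one type have action sets within distance $\delta/2$, and there are at most $2^{\mathrm{poly}(1/\epsilon)}$ types.

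Finally, suppose that all $D_s$ are intervals and that each $C_s$ has at most $j$ linear pieces. Expression (18) is $\Lambda$-Lipschitz in each of $o_s$, $q_s$, $\alpha_{s,k}$, $\gamma_s$ and $v_s$. If $\alpha_{s,k}\le-8\Lambda^2/\delta$, its last coordinate is at most $\delta/8$, because $v\ln^2(1/v)\le1$. We may therefore truncate $\alpha_{s,k}$ at that level.

Each batch either lies within one linear piece, straddles a breakpoint or exceeds the capacity. Hence the monotone sequence $k\mapsto\alpha_{s,k}$ takes $O(j)$ distinct values. A slot is thus described by $O(j)$ indices not exceeding $K$ and $O(j)$ real parameters of magnitude $\mathrm{poly}(1/\epsilon)$. Rounding these parameters to a grid of spacing $\delta/(40\Lambda)$ gives $(1/\epsilon)^{O(j)}$ types. ∎
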